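# Fault Detection through Noisy Sensors with Unknown Noise Laws: Identifiability and Distribution-Free Guarantees for Semialgebraic Autoregressive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor should react when the dynamics of a plant change and stay silent when only its noise changes. Ramírez et al. showed that input-residual independence separates these events in directly observed additive noise models. That criterion fails when the state is autoregressive and is seen through a noisy sensor. We prove a replacement.

Let the nominal model be continuous and semialgebraic in the state, such as a ReLU network, with any order $r$ and any dimension. Suppose that the actual process noise has a positive density and a zero-free characteristic function. Suppose also that the characteristic function of the actual sensor noise is non-zero on a dense set, and that the actual dynamics do not saturate in their oldest lag. Then no choice of noise laws lets the nominal model reproduce the law of $2r+1$ consecutive outputs under inputs fixed in advance, unless the dynamics at the last input and both noise laws agree up to constant offsets. The fault may be any measurable map with this non-saturation property, and no moments are assumed. A second argument covers scalar first-order analytic models, provided that both the model and the fault are definable in $\mathbb R_{\mathrm{an},\exp}$.

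We derive a detector for any controller that commits to its inputs during short monitoring windows. Its false-alarm bound holds for all noise laws with a known bound on the sensor bias. Under the assumptions above, it detects every continuous fault that a stable closed loop keeps exposing.

## 1. Introduction

Most fault detectors compare the measured output of a plant with the prediction of a nominal model. The resulting residual also responds to events that are not faults, such as stronger disturbances or an aging sensor. A useful detector must therefore distinguish *model drift* from *noise drift*.

Ramírez, Silva, Tamssaouet, Rojas and Orchard [1] made this distinction for additive noise models. They proved that, up to an offset, the model is unchanged exactly when the residual is independent of the input. Their detector thresholds an estimate of the input-residual mutual information, called the residual information value (RIV). Its guarantees assume i.i.d. samples and exactly observed inputs. They also tested it on the system

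$$D_j=\eta(D_{j-1},U_j)+H_j,\qquad Y_j=D_j+W_j, \tag{1}$$

where $D_j$ is a hidden state, $H_j$ is process noise and $W_j$ is sensor noise. They reported zero RIV on healthy data and proposed controlled systems as the next object of study.

The criterion does not extend to (1). For the linear model $\eta(d,u)=c_1d+c_2u$ of [1], the healthy residual is $R_j=H_j+W_j-c_1W_{j-1}$. Hence

$$\operatorname{Cov}(R_j,Y_{j-1})=-c_1\operatorname{Var}(W)\neq0,$$

and a healthy system has positive input-residual mutual information. With the parameters of [1], the stationary correlation is about $-0.028$. This is comparable to the sampling error at the 2000 samples used there.

This leaves a more basic question. When the state is hidden and both noise laws are unknown, can *any* procedure distinguish model drift from noise drift? An unknown sensor noise blurs the graph of $\eta$, so different dynamics might produce the same data under different blurs. We show that this does not happen for a large class of models, and we give examples outside our assumptions where it does.

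### 1.1. Contributions of this Work

- We prove that no change of noise laws can imitate a fault of a continuous semialgebraic autoregressive model, in any order and dimension (Theorem 1). The actual system must satisfy the three assumptions of Sec. 3.3. The imitating noise laws are unrestricted. The same holds for scalar first-order analytic models when the model and the fault are tame.
- We construct undetectable faults when the spectral assumptions or the non-saturation assumption are removed, when the window is shortened, or when feedback acts inside the window (Theorem 2).
- We give a detector whose false-alarm bound is uniform over all noise laws with bounded sensor bias, and over all controllers that commit to their inputs during monitoring windows (Theorem 3). Under the assumptions of Theorem 1 and an ergodicity or stability condition, it eventually detects the faults that the inputs expose (Theorems 4 and 5).

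### 1.2. Related Works

Regression on a noisy regressor is the errors-in-variables problem. Reiersøl [2] settled the linear case. Schennach and Hu [3] studied scalar, continuously differentiable regression functions with finitely many critical points.

Hu and Schennach [4] and Hu and Shum [5] identify latent-variable models by diagonalizing integral operators. They assume injective operators and require distinct latent states to have distinguishable effects. In (1), two states with the same image under $\eta$ have the same future.

The closest results for (1) are those of Gassiat, Le Corff and Lehéricy [6, 7]. They need no assumption on the sensor noise and no autoregressive form. However, they require the hidden state to have an everywhere finite Laplace transform of limited growth, which excludes Laplace, Student and stable process noise.

All these nonlinear results compare models within a restricted class. A distribution-free detector needs more, because it must rule out every noise law as an explanation of the data. This includes singular and heavy-tailed laws. To our knowledge, Theorem 1 is the first result of this kind for nonlinear hidden-state dynamics. It also needs no injectivity of the dynamics. Recent sequential monitors for regression drift, such as [8], work with observed regressors.

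Several ingredients of our proofs are classical:

- cancelling a common factor by cross-multiplication, as in blind channel identification [9];
- deriving bounded completeness from Wiener's theorem [10];
- the differential equations satisfied by the Fourier transform of a measure on an algebraic set [11], and the study of such equations through polynomial ideals [12];
- holding the input over several samples to identify a closed loop [13].

Our statistic uses a maximum mean discrepancy [14].

### 1.3. Paper Outline

Sec. 2 fixes notation. Sec. 3 states the identifiability theorem and its limits. Sec. 4 defines the detector, and Sec. 5 gives its guarantees. Secs. 6 and 7 discuss the results and the remaining questions. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

We write $\varphi_Z$ for the characteristic function of $Z$. For an integrable function $\rho$, we set $\hat\rho(w)=\int e^{i\omega\cdot w}\rho(\omega)\,d\omega$. "Almost every" (a.e.) refers to Lebesgue measure unless another measure is named. The *essential range* of a Borel map consists of the points all of whose neighborhoods have preimages of positive measure.

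### 2.2. Model Classes

A map is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples include polynomials, splines, saturations, dead zones, and networks with ReLU or leaky ReLU activations.

We call a map *tame* if it is definable in $\mathbb R_{\mathrm{an},\exp}$ [15]. This class also contains $\exp$, $\log$, $\tanh$ and their compositions with semialgebraic maps. We use two standard facts about a tame function of one variable:

- each level set is a finite union of points and intervals;
- outside a finite set, the function is $C^1$ and is either strictly monotone or constant on each remaining interval.

### 2.3. Performance Metrics

Following [1], a decision $\psi_n=1$ means that a fault is declared at step $n$. A scheme is strongly consistent if its decisions are eventually correct, almost surely. For a healthy system, $\mathcal T_0=\sup\{n:\psi_n=1\}$ is the time of the last false alarm, with $\sup\emptyset=0$.

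## 3. Problem Formalization

### 3.1. General Model

We allow any order $r\ge1$, states and outputs in $\mathbb R^q$, and inputs in $\mathbb R^p$:

$$D_j=\eta(D_{j-r},\dots,D_{j-1},U_j)+H_j,\qquad Y_j=D_j+W_j. \tag{2}$$

Here $\eta$ is Borel. The sequences $(H_j)$ and $(W_j)$ are independent of each other and consist of i.i.d. copies of $H$ and $W$. Only the inputs and outputs are observed. The nominal model is $\eta$, and the actual system is $(\tilde\eta,\tilde H,\tilde W)$.

**Definition 1.** Let $m$ be any law for $(D_1,\dots,D_r,U_{r+1},\dots,U_{2r+1})$. Draw this vector from $m$, independently of the noise, and run the state recursion for $j=r+1,\dots,2r+1$. The *window law* $Q(\eta,H,W;m)$ is the law of

$$(U_{r+1},\dots,U_{2r+1},\,Y_1,\dots,Y_{2r+1}).$$

We call $m$ *diffuse* if, given the inputs, $(D_1,\dots,D_r)$ has an a.e. positive density.

### 3.2. Model Equivalence

Constant biases can be moved between the noise and the model, so they cannot count as faults.

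**Definition 2.** For an input law $\mu$, we write $\tilde\eta\approx_\mu\eta$ if there are $b,c\in\mathbb R^q$ such that

$$\tilde\eta(x_1,\dots,x_r,u)=\eta(x_1+b,\dots,x_r+b,u)-c \tag{3}$$

for $\mu$-a.e. $u$ and a.e. $(x_1,\dots,x_r)$.

### 3.3. Fault Existence and Window Laws

Our *standard assumptions* concern only the actual system.

- **(A1)** $\tilde H$ has an a.e. positive density $h$, and $\varphi_{\tilde H}$ has no zeros.
- **(A2)** $\varphi_{\tilde W}$ is non-zero on a dense set.
- **(A3)** For every $u$ and a.e. $(x_2,\dots,x_r)$, the essential range of $x_1\mapsto\tilde\eta(x_1,\dots,x_r,u)$ is $\mathbb R^q$. If $\tilde H$ is a non-degenerate Gaussian vector plus an independent vector, it suffices that this range has non-empty interior.

Gaussian, Laplace, Student and Cauchy noises satisfy (A1). They also satisfy (A2), as does every bounded noise. Assumption (A3) says that the oldest lag acts without saturating.

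**Theorem 1.** *Assume (A1)–(A3) and one of the following conditions:*

- *(a) For every $u$, the map $\eta(\cdot,u)$ is continuous and semialgebraic.*
- *(b) $q=r=1$ and, for every $u$, the map $\eta(\cdot,u)$ is real-analytic and tame, and $\tilde\eta(\cdot,u)$ is tame.*

*Let $\tilde m$ be diffuse, and let $\mu$ be the law of $U_{2r+1}$ under $\tilde m$. Suppose that*

$$Q(\tilde\eta,\tilde H,\tilde W;\tilde m)=Q(\eta,H,W;m) \tag{4}$$

*for some completely arbitrary $H$, $W$ and $m$. Then there are $b,c\in\mathbb R^q$ such that (3) holds for $\mu$-a.e. $u$ and a.e. $(x_1,\dots,x_r)$, and*

$$\tilde W\overset{d}{=}W+b,\qquad \tilde H\overset{d}{=}H+c-b. \tag{5}$$

The proof is in Appendices B–D. If all four noises have mean zero, then $b=c=0$. In that case the data determine the dynamics, the process noise and the sensor noise separately.

The converse is immediate. If (3) holds at all inputs of the window, then $D_j=\tilde D_j+b$ follows the nominal model with the noises given by (5).

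### 3.4. Undetectable Faults

**Theorem 2.** *Let $q=r=1$. In each case below, there are a continuous piecewise linear $\eta$ and a continuous $\tilde\eta$, not related by (3), whose observations have the same law for suitable noises and initial conditions.*

- *(i) The two conditions on characteristic functions are removed, the rest of (A1)–(A3) holds, and the whole output process is observed.*
- *(ii) (A1) and (A2) hold, (A3) is removed, and the whole output process is observed.*
- *(iii) (A1)–(A3) hold, but only two consecutive outputs are observed.*
- *(iv) (A1)–(A3) hold and all inputs and outputs are observed, but each input may depend on the preceding output.*

The proof is in Appendix E.

## 4. Distribution-Free Model Drift Detection

### 4.1. Monitoring Windows

Let $(\mathcal F_j)$ be a filtration to which the states and noises are adapted. We assume that $U_j$ is $\mathcal F_{j-1}$-measurable and that the noise pair at time $j$ is independent of $\mathcal F_{j-1}$. This allows unknown, nonlinear and adaptive controllers.

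The monitor uses finite stopping times $\tau_k$ with $\tau_{k+1}\ge\tau_k+2r+1$. Window $k$ consists of the $2r+1$ samples after $\tau_k$. We require the following condition.

- **(C)** The inputs $U_{\tau_k+1},\dots,U_{\tau_k+2r+1}$ are $\mathcal F_{\tau_k}$-measurable.

Condition (C) holds for exogenous inputs and for feedback delayed by $2r+1$ samples. It also holds for any controller that occasionally keeps its output constant for one window. No probing signal is needed. Theorem 2(iv) shows that some restriction on feedback is necessary.

### 4.2. Decision Strategy

Fix a bound $B\ge0$ on the sensor bias. The *healthy set* is

$$\mathcal N=\{Q(\eta,H,W;m):\ \text{each coordinate of } W \text{ has a median in }[-B,B]\},$$

where $H$ and $m$ are unrestricted. We compare two laws by the $L^2$ distance $\|Q-Q'\|$ between their characteristic functions, with standard Gaussian weight.

Given thresholds $a_n>0$, the rule after $n$ windows is as follows.

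1. Form the empirical law $\hat Q_n$ of the windows, keeping the last $r+1$ inputs and all $2r+1$ outputs of each.
2. Compute $\Lambda_n=\inf_{Q\in\mathcal N}\|\hat Q_n-Q\|$.
3. Set $\psi_n=1$ if $\Lambda_n\ge a_n$, and $\psi_n=0$ otherwise.

The rule needs the nominal model, the bound $B$ and the window times. It uses no faulty data and no description of the noise or the controller.

## 5. Performance Results

Condition (C) is assumed throughout this section.

### 5.1. Exponentially Fast Decision for Healthy Systems

**Theorem 3.** *Suppose that $\tilde\eta=\eta$ and that each coordinate of $\tilde W$ has a median in $[-B,B]$. Then, with no further assumption on the model, the noise or the controller,*

$$\mathbb P(\psi_n=1)\le2e^{-na_n^2/8},\qquad \mathbb P(\mathcal T_0\ge k)\le\sum_{n\ge k}2e^{-na_n^2/8}\qquad(n,k\ge1).$$

*In particular, if $a_n^2=\frac8n\log\frac{2n(n+1)}{\alpha}$ with $0<\alpha<1$, the probability of ever raising a false alarm is at most $\alpha$.*

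### 5.2. Strong Consistency

Let $\Xi_k$ collect the $r$ states preceding window $k$ and the $2r+1$ inputs of that window. Let $\nu_n$ be the empirical law of $\Xi_1,\dots,\Xi_n$.

A trajectory is *stable* if the sequence $(\nu_n)$ is tight. A law $\nu$ *exposes the fault* if $\tilde\eta\not\approx_\mu\eta$, where $\mu$ is the law of the last input under $\nu$.

**Theorem 4.** *Assume (A1)–(A3) and condition (a) or (b) of Theorem 1. Let $\eta$ be jointly continuous, and let $a_n\to0$.*

- *(i) If $(\Xi_k)$ is stationary and ergodic and its marginal law exposes the fault, then $\Lambda_n$ converges almost surely to a positive constant.*
- *(ii) Suppose that $\tilde\eta$ is jointly continuous. Then $\liminf_n\Lambda_n>0$ almost surely on the event that the trajectory is stable and every limit point of $(\nu_n)$ exposes the fault.*

*In both situations, $\psi_n=1$ for all large $n$.*

Together with Theorem 3, this gives strong consistency in these situations whenever $\sum_ne^{-na_n^2/8}<\infty$.

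### 5.3. Power

**Theorem 5.** *Under the assumptions of Theorem 4, let $\tilde\eta$ be jointly continuous. Let $\mathcal M$ be a weakly compact set of laws that expose the fault. Then there is $\Delta>0$, independent of the controller, such that*

$$\mathbb P(\psi_n=0,\ \nu_n\in\mathcal M)\le2e^{-n(\Delta-a_n)^2/8}\qquad\text{whenever }a_n<\Delta.$$

Theorems 3–5 are proved in Appendix F.

## 6. Discussion of the Methodology and Results

- **The autoregressive experiments of [1] are covered.** Their process noise is Gaussian and their sensor noise is uniform. Their linear model satisfies (a). Their nonlinear model $(0.8-0.5e^{-d^2})d+u^2$ and its parameter drifts satisfy (b). Over the drift range considered there, $\tilde\eta(\cdot,u)$ is onto, and $|\tilde\eta(d,u)|\le0.95|d|+4.6$ for the inputs used. Time averages of $|\tilde D_j|$ are therefore bounded almost surely, so consecutive windows give stable trajectories. Every non-zero drift is exposed by the uniform inputs, and Theorem 4(ii) applies.

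- **A controller satisfying (C) cannot hide a fault that is present at every input.** If (3) fails at each fixed $u$ for every choice of $b,c$, then every law exposes the fault. Under the assumptions of Theorem 4(ii), it is then detected on almost every stable trajectory, even if the input is constant.

- **Arbitrary competing noise is essential.** The healthy set contains discrete, singular and heavy-tailed noise laws. Restricting it to a weakly dense subclass would not change $\Lambda_n$. Identifiability among regular noise laws alone would therefore not prove consistency.

- **The guarantees are statistical.** Computing $\Lambda_n$ requires an optimization over probability laws, and we claim no efficient algorithm. The gap $\Delta$ depends on the fault, the actual noise and $\mathcal M$. We give no uniform lower bound for it.

## 7. Summary and Future Perspectives

Input-residual independence does not characterize a healthy autoregressive system observed through a noisy sensor. Under (A1)–(A3), the law of $2r+1$ consecutive outputs provides a replacement for continuous semialgebraic nominal models. It does so for scalar first-order analytic models as well, when the model and the fault are tame. The resulting detector applies in closed loop under (C).

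We have not settled whether Theorem 1 holds for every continuous nominal model. In particular, general smooth networks of higher dimension or order remain open. Other natural goals are quantitative bounds on $\Delta$ and tractable lower bounds on $\Lambda_n$. Any such lower bound would retain the false-alarm guarantee.

## Appendix A. Appendix Outline

Appendix B reduces Theorem 1 to a statement about one Fourier multiplier. Appendices C and D prove that statement under conditions (a) and (b), respectively. Appendix E constructs the undetectable faults. Appendix F proves the performance results.

## Appendix B. Reduction of Theorem 1 — The Noise Multiplier

By (4), the inputs have the same law in both systems. For almost every input vector under this law, the conditional output laws agree and $(\tilde D_1,\dots,\tilde D_r)$ has an a.e. positive density $p_0$. Fix such a vector $(u_{r+1},\dots,u_{2r+1})$.

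Put $f=\eta(\cdot,u_{2r+1})$ and $g=\tilde\eta(\cdot,u_{2r+1})$. In the nominal system, define

$$A=(Y_1,\dots,Y_r),\qquad X=(D_{r+1},\dots,D_{2r}),\qquad V=(X,f(X)).$$

Define $\tilde A$, $\tilde X$ and $\tilde V=(\tilde X,g(\tilde X))$ likewise in the actual system. By (A1), $\tilde X$ has an a.e. positive density. Let $\Gamma$ be the graph of $f$, and let $\tilde\Gamma$ be the support of the law of $\tilde V$.

**Lemma 1.** *If $F$ is bounded and Borel and $\mathbb E[e^{i\theta\cdot\tilde A}F(\tilde X)]=0$ for all $\theta$, then $F=0$ a.e.*

*Proof.* Define an operator on $L^\infty(\mathbb R^{rq})$ by

$$(\mathsf P_uF)(x)=\int F(x_2,\dots,x_r,\tilde\eta(x,u)+e)\,h(e)\,de.$$

Put $F_0=\mathsf P_{u_{r+1}}\cdots\mathsf P_{u_{2r}}F$. The hypothesis reads

$$\widehat{F_0p_0}(\theta)\prod_{j=1}^r\varphi_{\tilde W}(\theta_j)=0.$$

By (A2) and continuity, $F_0=0$ a.e. It remains to show that each $\mathsf P_u$ is injective.

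Suppose that $\mathsf P_uF=0$ a.e. For a.e. $x'=(x_2,\dots,x_r)$, the continuous function

$$G(s)=\int F(x',s+e)h(e)\,de$$

vanishes on the essential range in (A3). Hence $G\equiv0$. In the Gaussian case of (A3), this follows because $G$ is real-analytic.

Wiener's theorem states that the translates of an integrable function with zero-free Fourier transform span a dense subspace of $L^1$. It gives $F(x',\cdot)=0$ a.e. ∎

For $\omega=(\xi_1,\dots,\xi_r,\zeta)\in(\mathbb R^q)^{r+1}$, set

$$\Phi(\theta,\omega)=\mathbb E\,e^{i\theta\cdot A+i\omega\cdot V},\qquad N(\omega)=\varphi_H(\zeta)\varphi_W(\zeta)\prod_{j=1}^r\varphi_W(\xi_j).$$

Define $\tilde\Phi$ and $\tilde N$ likewise. The last $r+1$ outputs equal $V$ plus a noise vector that is independent of $(A,V)$ and has characteristic function $N$. Equality of the output laws therefore gives

$$N(\omega)\Phi(\theta,\omega)=\tilde N(\omega)\tilde\Phi(\theta,\omega). \tag{B.1}$$

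**Lemma 2.** *There is a continuous function $\kappa$ on $(\mathbb R^q)^{r+1}$ such that*

$$\Phi(\theta,\omega)=\kappa(\omega)\tilde\Phi(\theta,\omega),\qquad \kappa N=\tilde N. \tag{B.2}$$

*Moreover, $\kappa(\omega)=K(\xi_1)\cdots K(\xi_r)T(\zeta)$, where $K(0)=T(0)=1$, $K(-\xi)=\overline{K(\xi)}$ and $T(-\zeta)=\overline{T(\zeta)}$.*

*Proof.* Apply Lemma 1 to $F(x)=e^{i\omega\cdot(x,g(x))}$. It shows that for every $\omega$ there is $\theta$ with $\tilde\Phi(\theta,\omega)\ne0$.

By (B.1), $N$ is then non-zero on $O=\{\tilde N\neq0\}$, which is open and dense by (A1) and (A2). For $\omega\in O$, we obtain

$$\Phi(\theta,\omega)\tilde\Phi(\theta',\omega)=\Phi(\theta',\omega)\tilde\Phi(\theta,\omega).$$

By continuity, this holds for every $\omega$. Thus $\kappa(\omega)=\Phi(\theta,\omega)/\tilde\Phi(\theta,\omega)$ does not depend on the choice of $\theta$ with non-zero denominator. It is continuous because the same $\theta$ works in a neighborhood of each $\omega$.

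On $O$, we have $\kappa=\tilde N/N$. The remaining assertions hold there, with $K(\xi)=\kappa(\xi,0,\dots,0)$ and $T(\zeta)=\kappa(0,\dots,0,\zeta)$. They extend by continuity. ∎

We will prove that there is a real vector $v=(b,\dots,b,c)$ such that

$$\kappa(\omega)=e^{iv\cdot\omega},\qquad \tilde\Gamma+v=\Gamma. \tag{B.3}$$

This implies Theorem 1. The second identity gives (3) at $u_{2r+1}$. The first, combined with $\kappa N=\tilde N$ and (A2), gives (5). Finally, (5) determines $b$ and $c$ from the noise laws alone, so they do not depend on the inputs that were fixed.

## Appendix C. Proof of Theorem 1 — Semialgebraic Models

A priori, $\kappa$ could grow arbitrarily fast, so it need not define a convolution operator. We first test it on compact sets of frequencies. This will show that its growth is polynomial.

**Lemma 3.** *Suppose that $\rho$ and $\kappa\rho$ are integrable and that $\hat\rho$ vanishes on $\Gamma$. Then $\widehat{\kappa\rho}$ vanishes on $\tilde\Gamma$.*

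*Proof.* By Fubini's theorem and (B.2),

$$0=\mathbb E[e^{i\theta\cdot A}\hat\rho(V)]=\mathbb E[e^{i\theta\cdot\tilde A}\,\widehat{\kappa\rho}(\tilde V)]$$

for every $\theta$. Lemma 1 and the continuity of $\widehat{\kappa\rho}$ finish the proof. ∎

For a set $E$ of real vectors, let $Z(E)$ be its complex Zariski closure. Each irreducible component of $Z(E)$ is the Zariski closure of its intersection with $E$. Each component is therefore invariant under complex conjugation. Since $\Gamma$ is semialgebraic of dimension $rq$, we have $\dim Z(\Gamma)=rq$ [16, Sec. 2.8].

**Step 1: Differential equations for $\kappa$.** Let $P$ be a complex polynomial that vanishes on $\Gamma$. For $\chi\in C_c^\infty$, the function $\rho=P(i\partial)\chi$ has compact support and satisfies $\hat\rho=P\hat\chi$. Lemma 3 and integration by parts give

$$P(w-i\partial)\kappa=0\qquad\text{for every }w\in\tilde\Gamma, \tag{C.1}$$

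in the sense of distributions.

Let $J$ be the ideal of all polynomials $R$ with $R(-i\partial)\kappa=0$, and let $\mathcal V$ be its complex zero set. Since $\kappa\ne0$, Hilbert's Nullstellensatz shows that $\mathcal V$ is non-empty. By (C.1), $P(w+\cdot)\in J$. Hence

$$Z(\tilde\Gamma)+v\subseteq Z(\Gamma)\qquad\text{for every }v\in\mathcal V. \tag{C.2}$$

Define $J_K,\mathcal V_K$ and $J_T,\mathcal V_T$ in the same way from $K$ and $T$. The map $R\mapsto R(-i\partial)\kappa$ is the tensor product of the corresponding maps for the $r+1$ factors of $\kappa$. Tensor products of linearly independent distributions remain linearly independent. The kernel $J$ is therefore generated by the kernels for the factors, and

$$\mathcal V=\mathcal V_K^{\,r}\times\mathcal V_T. \tag{C.3}$$

The symmetries of $K$ and $T$ in Lemma 2 show that $J_K$ and $J_T$ are invariant under conjugation of coefficients. Thus $\mathcal V_K$ and $\mathcal V_T$ are invariant under conjugation.

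**Step 2: $\mathcal V$ is finite and real.** Fix $j\in\{1,r+1\}$. Say that a vector *lies in block $j$* if it vanishes outside the $j$-th copy of $\mathbb C^q$. Let $\pi_j$ be the projection that deletes this block.

The set $\pi_j(\tilde\Gamma)$ is Zariski dense in $\mathbb C^{rq}$. For $j=r+1$, this holds because $\tilde X$ has a density. For $j=1$, let $P(x',y)$ vanish on $\pi_1(\tilde\Gamma)$. By (A3), for a.e. $x'$ the polynomial $P(x',\cdot)$ vanishes on an open set. Hence $P=0$.

Choose an irreducible component $C_j$ of $Z(\tilde\Gamma)$ whose image under $\pi_j$ is Zariski dense. Then $\dim C_j\ge rq$. By (C.2), $\dim C_j=rq$, and $C_j+v$ is an irreducible component of $Z(\Gamma)$ for every $v\in\mathcal V$.

Let $L_j=\{t:C_j+t=C_j\}$. This is a complex linear subspace, because a polynomial that vanishes at $w+nt$ for all integers $n$ vanishes on $w+\mathbb Ct$. Furthermore,

$$L_j\text{ contains no non-zero vector lying in block }j. \tag{C.4}$$

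Otherwise every non-empty fiber of $\pi_j|_{C_j}$ would contain a line, and its image would have dimension less than $rq$.

Since $Z(\Gamma)$ has finitely many components, $\mathcal V$ is covered by finitely many cosets of $L_j$. Vary only block $j$ in (C.3). By (C.4), the resulting points lie in distinct cosets. Thus the $j$-th factor of $\mathcal V$ is finite.

For $v\in\mathcal V$, both $C_j$ and $C_j+v$ are invariant under conjugation. Hence $C_j+v=C_j+\bar v$, so $\operatorname{Im}v\in L_j$. Let $v^*\in\mathcal V$ be obtained by conjugating only block $j$ of $v$. Then $\operatorname{Im}v-\operatorname{Im}v^*$ belongs to $L_j$ and lies in block $j$. By (C.4), block $j$ of $v$ is real.

Thus $\mathcal V_K$ and $\mathcal V_T$ are finite subsets of $\mathbb R^q$.

**Step 3: The graphs are translates.** For each coordinate $\ell$, the Nullstellensatz shows that $J_K$ contains a power of $\prod_{a\in\mathcal V_K}(z_\ell-a_\ell)$. Hence $K$ solves a constant-coefficient ordinary differential equation in each variable, with purely imaginary characteristic roots. It is therefore a finite sum of polynomials times characters $e^{ia\cdot\xi}$ with $a$ real. The same holds for $T$.

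Consequently,

$$\kappa(\omega)=\sum_{v\in\mathcal E}p_v(\omega)e^{iv\cdot\omega},$$

where $\mathcal E$ is a non-empty finite product set of real vectors and each polynomial $p_v$ is non-zero. In particular, $\kappa$ has polynomial growth, so Lemma 3 applies to Schwartz functions $\rho$.

Take $\hat\rho=\chi\in C_c^\infty$, with support disjoint from $\Gamma$. We obtain

$$\sum_{v\in\mathcal E}\big(p_v(-i\partial)\chi\big)(w+v)=0\qquad\text{for every }w\in\tilde\Gamma.$$

Suppose that $w+v\notin\Gamma$ for some $w\in\tilde\Gamma$ and $v\in\mathcal E$. Since $\Gamma$ is closed, we can choose $\chi$ supported in a small neighborhood of $w+v$ so that exactly one term of this sum is non-zero. This is a contradiction.

Thus $\tilde\Gamma+v\subseteq\Gamma$. It follows that $g$ agrees a.e. with the continuous map whose graph is $\Gamma-v$. Since $\tilde X$ has full support,

$$\tilde\Gamma+v=\Gamma\qquad\text{for every }v\in\mathcal E. \tag{C.5}$$

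**Step 4: The multiplier is a character.** The variety $Z(\tilde\Gamma)$ cannot be invariant under a non-zero vector $t$ lying in block $j\in\{1,r+1\}$. Such a translation would permute its components, so a positive multiple of $t$ would lie in $L_j$. This contradicts (C.4).

If $K$ or $T$ had two frequencies, (C.5) would produce such a vector. Hence

$$\kappa(\omega)=p(\omega)e^{iv\cdot\omega},\qquad v=(b,\dots,b,c),$$

where $p(\omega)=p_K(\xi_1)\cdots p_K(\xi_r)p_T(\zeta)$.

Suppose that $p_K$ or $p_T$ is not constant. Differentiate the first or last factor, respectively, down to degree one. Differentiate all other factors down to non-zero constants. We obtain a derivative of $p$ of the form $t\cdot\omega+t_0$, where $t\neq0$ lies in block $1$ or block $r+1$.

Let $P$ vanish on $\Gamma$. By (C.1) and (C.5), $P(w-i\partial)p=0$ for every $w\in\Gamma$. Every derivative of $p$ satisfies the same equation. Applying it to $t\cdot\omega+t_0$ gives $t\cdot\nabla P(w)=0$.

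Thus $t\cdot\nabla$ preserves the ideal of $\Gamma$. By Taylor's formula, $Z(\Gamma)$ is invariant under $t$. So is $Z(\tilde\Gamma)=Z(\Gamma)-v$, which is impossible.

Therefore $p$ is constant, and $\kappa(0)=1$ gives (B.3). ∎

## Appendix D. Proof of Theorem 1 — Scalar Analytic Models

Let $q=r=1$. If $f$ is affine, Appendix C applies, so assume that it is not.

Then $\Gamma$ has no non-zero translation symmetry. Indeed, such a symmetry would make $f$ minus a linear function periodic. That tame function would have an infinite level set, hence be constant on an interval, and hence be constant by analyticity.

Write $\gamma(x)=(x,f(x))$ and $\tilde\gamma(y)=(y,g(y))$. Take $(A,X)$ and $(\tilde A,\tilde X)$ independent, and set

$$S=\gamma(X)+\tilde\gamma(\tilde X).$$

By (B.2), the characteristic function of $(A,\tilde A,S)$ is $\kappa(\omega)\tilde\Phi(\theta,\omega)\tilde\Phi(\theta',\omega)$. It is symmetric in $\theta$ and $\theta'$, so

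$$(A,\tilde A,S)\overset d=(\tilde A,A,S). \tag{D.1}$$

**Step 1: Almost every fiber is finite.** For $s=(s_1,s_2)$, consider the set

$$\{y:f(s_1-y)+g(y)=s_2\}.$$

By tameness, it is finite or contains an interval with rational endpoints. If two distinct points $s,s'$ shared such an interval, analyticity would make $s-s'$ a translation symmetry of $\Gamma$. Thus only countably many $s$ have an infinite fiber.

The first coordinate of $S$ has a density, so $S$ avoids these points almost surely. For almost every $s$ under the law of $S$, the conditional law of $(X,\tilde X)$ therefore has the form

$$\sum_{j=1}^k w_j\,\delta_{(x_j,y_j)},\qquad w_j>0.$$

The $y_j$ are distinct because $x_j+y_j=s_1$.

**Step 2: Linear independence.** Let $\lambda_x$ be a conditional law of $A$ given $X=x$. Put $g_2=\tilde\eta(\cdot,u_2)$ and

$$p_1(y)=\mathbb E\,h(y-g_2(\tilde D_1)).$$

In the Gaussian case of (A3), use the analytic version of $h$. On the full-measure set $G=\{0<p_1<\infty\}$, define

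$$\tilde\lambda_y(E)=\frac{\mathbb E[1_E(\tilde A)\,h(y-g_2(\tilde D_1))]}{p_1(y)}.$$

This is a conditional law of $\tilde A$ given $\tilde X=y$.

We claim that the family $(\tilde\lambda_y)_{y\in G}$ is linearly independent. Suppose that $\sum_j c_jp_1(y_j)\tilde\lambda_{y_j}=0$ for finitely many distinct $y_j$. Taking Fourier transforms and using (A2), as in Lemma 1, gives

$$\sum_jc_jh(y_j-g_2(x))=0\qquad\text{for a.e. }x.$$

The function $g_2$ is piecewise $C^1$, so it maps null sets to null sets. Its essential range differs from its range by a finite set. Hence $\sum_jc_jh(y_j-t)=0$ for a.e. $t$ in its essential range. By (A3), this holds for a.e. real $t$. A Fourier transform now gives $\sum_jc_je^{i\xi y_j}\equiv0$, so all $c_j$ vanish.

**Step 3: The graphs are translates.** By (D.1) and Step 1, the measure

$$\sum_{j=1}^kw_j\,\lambda_{x_j}\otimes\tilde\lambda_{y_j} \tag{D.2}$$

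is symmetric for almost every $s$. We use the linear-algebra argument of Cartan's lemma. By Step 2, there are bounded functions $F_j$ with $\tilde\lambda_{y_l}(F_j)=1_{\{l=j\}}$. Integrating $F_j$ against either coordinate of (D.2) gives

$$w_j\lambda_{x_j}=\sum_lw_l\,\lambda_{x_l}(F_j)\,\tilde\lambda_{y_l}.$$

By Fubini's theorem, the following holds for almost every $x$ under the law of $X$. For a.e. $y$, the measure $\lambda_x$ is a finite combination of measures $\tilde\lambda_{y^*}$ whose indices satisfy

$$\gamma(x)+\tilde\gamma(y)-\tilde\gamma(y^*)\in\Gamma. \tag{D.3}$$

By linear independence, this representation of $\lambda_x$ is unique. In particular, it does not depend on $y$.

Fix an index $y^*$ with a non-zero coefficient. Then (D.3) holds for a.e. $y$ with this same $y^*$. Therefore

$$\tilde\Gamma+v=\Gamma,\qquad v=\gamma(x)-\tilde\gamma(y^*).$$

**Step 4: The multiplier is a character.** Since $\Gamma$ has no translation symmetry, the vector $v=(b,c)$ does not depend on $x$ or $y^*$. Thus $y^*=x-b$ is the only index in the representation. Both measures have mass one, so $\lambda_x=\tilde\lambda_{x-b}$.

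The symmetry of (D.2) and Step 2 now show that $(X-b,\tilde X)$ is exchangeable given $S$. Hence $X-b\overset d=\tilde X$. It follows that $(A,V)\overset d=(\tilde A,\tilde V+v)$, so $\kappa(\omega)=e^{iv\cdot\omega}$. This proves (B.3). ∎

## Appendix E. Proof of Theorem 2 — Undetectable Faults

**(i)** Take $\eta(d)=d/2$ and $\tilde\eta(d)=d/2+\sin(3d)$. Let $\tilde H$, $\tilde W$ and $W$ have density $(1-\cos x)/(\pi x^2)$. Its characteristic function $\varphi$ vanishes outside $[-1,1]$. Let $H=\tilde H+\sin\Theta$, where $\Theta$ is independent and uniform on $[0,2\pi]$. Give both initial states the law of $\tilde H$.

Expand $e^{i\zeta\sin t}=\sum_kJ_k(\zeta)e^{ikt}$. If $|\xi|,|\zeta|\le1$, then $\varphi(\xi+\zeta/2+3k)=0$ for every $k\ne0$. Thus, for $D=s+\tilde H$,

$$\mathbb E\,e^{i\xi D+i\zeta\tilde\eta(D)}=J_0(\zeta)\,\varphi(\xi+\zeta/2)\,e^{i(\xi+\zeta/2)s}.$$

Set $\zeta_n=\xi_n$ and $\zeta_j=\xi_j+\zeta_{j+1}/2$. Backward induction shows that, in both systems, $(Y_1,\dots,Y_n)$ has characteristic function

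$$\prod_{j=1}^n\varphi(\xi_j)\varphi(\zeta_j)\prod_{j=2}^nJ_0(\zeta_j).$$

If a frequency leaves $[-1,1]$ during the induction, both characteristic functions already contain a zero factor.

**(ii)** Take $\eta(d)=\max(1-|d|,0)$ and $\tilde\eta(d)=\eta(d)+\eta(d-5)$. Let $E$, $M$ and $\epsilon$ be independent, where

- $E$ has density proportional to $e^{-x}$ on $[-3,3]$;
- $\mathbb P(M=k)$ is proportional to $2^{-|k|}$ for $k\in\mathbb Z$;
- $\epsilon$ is Bernoulli with mean $1/3$.

Put $H=E+10M$, $W=5\epsilon$, $\tilde H=H+5\epsilon$ and $\tilde W=0$. The characteristic functions of $E$, $M$ and $\epsilon$ have no zeros, and $\tilde H$ has a positive density. Hence (A1) and (A2) hold.

Every nominal state $D_j$ with $j\ge1$ lies in $[-3,4]+10\mathbb Z$. On this set, $\eta(d\pm5)=0$, so $\tilde\eta(d)=\tilde\eta(d+5)=\eta(d)$. The nominal outputs therefore satisfy

$$Y_j=\tilde\eta(Y_{j-1})+H_j+5\epsilon_j\qquad(j\ge2).$$

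They are also outputs of the faulty system.

**(iii)** Take $\tilde\eta(d)=d/2$, with centered Gaussian noises $\tilde H$ and $\tilde W$ of variances $3/2$ and $2$. Take $\eta(d)=d/4$, with $W=0$ and centered Gaussian $H$ of variance $15/4$. In stationarity, both output pairs are centered Gaussian with variances $4$ and covariance $1$. This is the classical ambiguity of [2].

**(iv)** Take $\eta(d,u)=d/2$ and $\tilde\eta(d,u)=(d+u)/4$, with the same Gaussian process noise and no sensor noise. Under the feedback $U_j=Y_{j-1}$, the trajectories coincide. This is the classical ambiguity of closed-loop identification. ∎

## Appendix F. Proofs of Theorems 3, 4 and 5 — Performance Guarantees

By Lévy's continuity theorem, the distance of Sec. 4.2 metrizes weak convergence of probability laws.

**Lemma 4.** *If $\eta$ is jointly continuous, then $\mathcal N$ is weakly closed.*

*Proof.* Consider a weakly convergent sequence in $\mathcal N$. Its input and output laws are tight. For each coordinate, independence and the median bound give

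$$\mathbb P(D_j>t)\le2\,\mathbb P(Y_j>t-B),\qquad \mathbb P(D_j<-t)\le2\,\mathbb P(Y_j<-t+B).$$

Hence the state laws are tight. So are the laws of $W_1=Y_1-D_1$ and $H_{r+1}=D_{r+1}-\eta(D_1,\dots,D_r,U_{r+1})$.

Pass to a subsequence along which $m$ and both noise laws converge. The median constraint passes to the limit by the portmanteau theorem. The continuous mapping theorem then identifies the limiting window law as an element of $\mathcal N$. ∎

For a law $\nu$ of $\Xi$, let $Q_\nu$ be the window law obtained by drawing $\Xi$ from $\nu$ and running the actual system with fresh noise. Then $Q_\nu=Q(\tilde\eta,\tilde H,\tilde W;\tilde m)$ for some $\tilde m$. Under (A1), $\tilde m$ is diffuse, since each of the first $r$ states receives an independent noise with positive density.

Put $d(\nu)=\inf_{Q\in\mathcal N}\|Q_\nu-Q\|$. Under the assumptions of Theorem 4, Theorem 1 and Lemma 4 give

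$$d(\nu)>0\qquad\text{whenever }\nu\text{ exposes the fault}. \tag{F.1}$$

By (C), the conditional law of window $k$ given $\mathcal F_{\tau_k}$ is $Q_{\delta_{\Xi_k}}$. Window $k$ is also $\mathcal F_{\tau_{k+1}}$-measurable. Hence $n(\hat Q_n-Q_{\nu_n})$ is a Hilbert-space martingale whose increments have norm at most $2$.

Pinelis's inequality [17, Theorem 3.5] states that a Hilbert-space martingale with $M_0=0$ and increments bounded by $c$ satisfies $\mathbb P(\|M_n\|\ge t)\le2e^{-t^2/(2nc^2)}$. Since distance to $\mathcal N$ is 1-Lipschitz,

$$\mathbb P\big(|\Lambda_n-d(\nu_n)|\ge a\big)\le2e^{-na^2/8}\qquad(a>0). \tag{F.2}$$

By the Borel–Cantelli lemma, $\Lambda_n-d(\nu_n)\to0$ almost surely.

**Proof of Theorem 3.** For a healthy system, $Q_{\nu_n}\in\mathcal N$, so $d(\nu_n)=0$. The first bound follows from (F.2), and the second follows by a union bound. For the stated thresholds, the terms are $\alpha/(n(n+1))$, which sum to $\alpha$. ∎

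**Proof of Theorem 4.** In case (i), let $\nu$ be the stationary marginal. Apply the ergodic theorem to the characteristic function of $Q_{\delta_{\Xi_k}}$ at each frequency. Fubini's theorem and dominated convergence give $\|Q_{\nu_n}-Q_\nu\|\to0$ almost surely. Hence $\Lambda_n\to d(\nu)$, which is positive by (F.1).

In case (ii), continuity of $\tilde\eta$ makes $\nu\mapsto Q_\nu$ weakly continuous. Thus $d$ is continuous. On the stated event, every subsequence of $(\nu_n)$ has a further subsequence converging to a law that exposes the fault. By (F.1), $\liminf_n d(\nu_n)>0$. The same therefore holds for $\Lambda_n$. ∎

**Proof of Theorem 5.** The function $d$ is continuous and positive on the compact set $\mathcal M$. Let $\Delta>0$ be its minimum there. If $\psi_n=0$ and $\nu_n\in\mathcal M$, then $d(\nu_n)-\Lambda_n>\Delta-a_n$. The claim follows from (F.2). ∎
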